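# Solomonoff Agents Reach Equilibrium Without a Grain of Truth

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian agents learn to predict one another if every prior gives positive probability to the other agents' policies (a *grain of truth*). Solomonoff's prior offers no such guarantee, because it is itself incomputable. The known remedy replaces it with a prior built on a reflective oracle that all agents share. We show that large classes of games need no replacement. Our agents use ordinary Solomonoff priors, possibly on different universal Turing machines, and plan by softmax over a finite horizon. In every unknown computable environment with public history that is two-player constant-sum or turn-based, they learn to play an $\varepsilon$-Nash equilibrium at all but an $\varepsilon$-fraction of time steps. For myopic agents who share a prior in an arbitrary repeated game, we determine exactly which beliefs can persist. Over all lower semicomputable priors that agree with Solomonoff's up to polynomial factors, these beliefs form the global attractor of smooth fictitious play. Both results rest on an inequality that such priors satisfy on every sequence, computable or not.

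## 1 Introduction

Suppose that several Bayesian agents share an environment and have to learn about each other while they act. Kalai and Lehrer proved that in a known repeated game they approach a Nash equilibrium, provided that each prior contains a grain of truth [KL93]. This hypothesis is hard to satisfy [Nac97, FY01], and even Solomonoff's prior [Sol78] does not supply it. That prior covers every computable opponent, but an opponent who also uses it need not be computable. What universal agents do when they meet is an open problem of Hutter [Hut09, Q. 5j].

Matching pennies shows the difficulty. Each agent forecasts the next move with a Solomonoff prior and favors the action that does better against the forecast. The resulting play is a function of the two priors, and nothing places it in either hypothesis class. The standard convergence theorems therefore do not rule out that the agents chase each other forever.

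Leike, Taylor, and Fallenstein [LTF16] removed the difficulty by changing the prior. They enlarged the hypothesis class with a *reflective oracle* [FTC15], so that it contains the agents themselves. Wyeth et al. [WHLT25] completed and extended this theory, and Meulemans et al. [M+25] carried it over to agents who also predict their own actions. These constructions give all agents the same oracle, which is a fixed point selected before play begins.

This paper keeps the original prior. Our main result is that agents who softmax against Solomonoff forecasts converge to equilibrium in all unknown computable constant-sum and turn-based environments (Section 3). The environment need not be Markov, ergodic, or finite-state. The agents share no oracle, and the result holds for every choice of their universal machines.

Section 4 finds the limit of this phenomenon. In an arbitrary repeated game, the forecasts of myopic agents with a shared prior approach the global attractor of smooth fictitious play. Conversely, every point of that attractor is approached for a positive fraction of the time under some prior that agrees with Solomonoff's up to polynomial factors. This gives a necessary and sufficient condition for convergence under all such priors.

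The key is lower semicomputability. A lower semicomputable prior is built by adding weight to one sequence after another. At any history, its forecast is the empirical distribution of the next symbol among the weight added so far. Thus *enumerating the prior runs fictitious play at all histories at once*, with the time of the enumeration in place of the time of the game. Section 2 turns this observation into a guarantee for every individual sequence.

Equilibrium play without a grain of truth has been obtained before from priors or forecasters designed for that purpose [Nog15, KF08, FH18]. Kosoy [Kos17] designed a forecaster for environments that are only partly modeled. For Solomonoff's own prior, the closest result is that its normalization learns computable deterministic patterns inside arbitrary sequences [LHG11]. Wyeth and Hutter [WH25] applied this to a single agent who, like ours, has one prior over both actions and percepts. They left open what that agent does under its own policy.

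## 2 Algorithmic Priors

### 2.1 Preliminaries

Let $\mathcal X$ be an alphabet of size $d\ge2$, and let $\Delta\mathcal X$ be the set of distributions on it. We identify a symbol with its point mass. The empty string is $\epsilon$, and $x_{<t}:=x_{1:t-1}$. Unmarked norms are $\ell_1$-norms. Entropy $\mathrm{Ent}$, mutual information $\mathrm I$, and divergence $\mathrm{KL}$ use natural logarithms. A function is *lower semicomputable* iff it is the limit of a computable nondecreasing sequence of rational approximations.

Let $N$ be a positive function on $\mathcal X^T$. For a shorter string $u$, let $N(u)$ be the sum of $N$ over the extensions of $u$. The *forecast* of $N$ at $u$ is the distribution
$$N(a\mid u):=N(ua)/N(u).$$
If $N\le N'$ and $N'(u)\le(1+\delta)N(u)$, then $N'(\cdot\mid u)$ is a mixture that gives weight at least $1-\delta$ to $N(\cdot\mid u)$. Hence
$$\|N'(\cdot\mid u)-N(\cdot\mid u)\|\le2\delta. \tag{1}$$

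For a vector $v$ and a temperature $\tau>0$, let $\mathrm{softmax}_\tau(v)$ be the distribution $y^*$ proportional to $e^{v/\tau}$. Every distribution $y$ satisfies
$$y\cdot v+\tau\,\mathrm{Ent}(y)=\tau\ln\sum_a e^{v(a)/\tau}-\tau\,\mathrm{KL}(y\,\|\,y^*). \tag{2}$$
In particular, $y^*\cdot v$ falls short of $\max_a v(a)$ by at most $\tau$ times the logarithm of the number of actions.

### 2.2 Definition

An *enumerable family* is a sequence of functions $\nu_T:\mathcal X^T\to[0,1]$, $T\ge1$, each summing to at most $1$, such that $(T,x)\mapsto\nu_T(x)$ is lower semicomputable. We call $T$ the *lifetime*.

**Definition 1 (Algorithmic Prior).** An enumerable family $\xi$ is an *algorithmic prior* iff there is a $\kappa\in\mathbb N$ with the following property. For every enumerable family $\nu$ there is a $c>0$ such that
$$\xi_T(x)\ge c\,T^{-\kappa}\nu_T(x)\qquad\text{for all }T\text{ and all }x\in\mathcal X^T.$$

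**Example 2 (Versions of Solomonoff's Prior).** The following are algorithmic priors for every universal machine; see [LV08, Ch. 4] for their dominance properties.

(a) The universal conditional semidistribution $m_T(x):=m(x\mid T)$, with $\kappa=0$.

(b) The restrictions to $\mathcal X^T$ of Solomonoff's semimeasure $M$ and of $2^{-K(x)}$, where $K$ is prefix complexity. Both dominate $\sum_T\nu_T/(T(T+1))$, so $\kappa=2$ suffices. The forecasts of $M$ then count the programs that produce output for the whole lifetime, as in the finite-lifetime definition of AIXI [Hut09, Sec. 2].

(c) The Bayesian mixture $\sum_j2^{-K(j)}\mu_j$ over a uniformly computable list of measures $\mu_j$, provided that an index of a measure with $\mu_j(x)=1$ can be computed from $x$. The list of all rational probabilistic finite automata is an example. This mixture dominates $2^{-K(x)}$, and its forecasts do not depend on $T$. ◇

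### 2.3 A Guarantee for Every Sequence

For a differentiable function $G$ on $\Delta\mathcal X$, the *score* of a forecast $p$ is
$$S_G(p,q):=G(p)+\nabla G(p)\cdot(q-p).$$
Here $q$ is an outcome or a distribution of outcomes. The score is affine in $q$.

**Definition 3 (Test).** A *test* assigns to each lifetime $T$ and each string $u$ of length less than $T$ a function $G_u$, twice continuously differentiable near $\Delta\mathcal X$, such that

(i) $G_u\ge0$ on $\Delta\mathcal X$,

(ii) $G_u$ and $\nabla G_u$ are computable uniformly in $T$ and $u$, and

(iii) $G_u$ and its first and second partial derivatives are bounded in absolute value on $\Delta\mathcal X$ by a computable number $L_T>0$.

Given a test, we write
$$\mathrm{Score}_N(x):=\sum_{t=1}^TS_{G_{x_{<t}}}\big(N(\cdot\mid x_{<t}),\,x_t\big),\qquad R_T:=T^{2/3}\ln^2T.$$
A single score can be negative even though $G_u$ is not. The next theorem says that an algorithmic prior cannot accumulate negative score at a linear rate.

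**Theorem 4 (Algorithmic Priors Pass All Tests).** For every algorithmic prior $\xi$, every test, all sufficiently large $T$, and **all** $x\in\mathcal X^T$,
$$\mathrm{Score}_{\xi_T}(x)\ge-L_TR_T.$$

We mostly use the theorem in expectation. Let $x$ be drawn from an arbitrary distribution. Let $P_t$ be the true conditional distribution of $x_t$ given $x_{<t}$, and let $p_t:=\xi_T(\cdot\mid x_{<t})$. Since the score is affine,
$$\sum_{t=1}^T\mathbb E\,S_{G_{x_{<t}}}(p_t,P_t)\ge-L_TR_T. \tag{3}$$

As a first consequence, an agent can rely on these forecasts even when the environment is computationally stronger than the agent.

**Corollary 5 (No Regret).** Let $\mathcal A$ be a finite set of actions. Let $U_u(a,b)\in[0,1]$ be a computable payoff for action $a$ when history $u$ is followed by symbol $b$, extended linearly to distributions. Suppose an agent plays $\mathrm{softmax}_\tau\big(U_u(\cdot,\xi_T(\cdot\mid u))\big)$ with $\tau=T^{-1/6}$. Then its regret against any computable policy $\pi$ is $O(T^{5/6}\ln^2T)$, uniformly over $x\in\mathcal X^T$.

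*Proof.* Use the test $G_u(p):=\tau\ln\sum_ae^{U_u(a,p)/\tau}-U_u(\pi(u),p)$, for which $L_T=O(1/\tau)$. If $y$ is the agent's mixed action at forecast $p$, then (2) gives
$$S_{G_u}(p,b)=U_u(y,b)-U_u(\pi(u),b)+\tau\,\mathrm{Ent}(y).$$
So the regret is at most $\tau T\ln|\mathcal A|+O(R_T/\tau)$. ∎

### 2.4 Proof of Theorem 4

The plan is to repair the prior while it is being enumerated: whenever a sequence has a low score, we double its weight. We show that all repairs together cost very little. An algorithmic prior already dominates so cheap a repair, so it must have passed the test to begin with.

Dividing the test by $L_T$, we assume $L_T=1$. Then $|S_{G_u}|\le3$, and $S_{G_u}(p,a)$ is $2$-Lipschitz in $p$. We also assume $T\ge4$ and put $\ell:=\ln(dT)$.

The first lemma is a form of the familiar fact that following the leader does no better than the best constant forecast [MSS97, KV05]. We need it from an arbitrary starting point.

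**Lemma 6 (Following the Leader).** Let $\Gamma$ be concave and differentiable on $\Delta\mathcal X$. Let $v_0$ be a positive vector, and let $v_j:=v_{j-1}+w_ja_j$ for $j=1,\dots,J$, where $w_j>0$ and $a_j\in\mathcal X$. With $w:=\sum_jw_j$,
$$\sum_{j=1}^Jw_j\,S_\Gamma\Big(\frac{v_{j-1}}{\|v_{j-1}\|},a_j\Big)\ge w\,\Gamma\Big(\frac{v_J-v_0}{w}\Big).$$

*Proof.* Put $\hat\Gamma(v):=\|v\|\,\Gamma(v/\|v\|)$. By concavity $\hat\Gamma(v)=\min_p\sum_av(a)S_\Gamma(p,a)$, and the minimum is attained at $p=v/\|v\|$. Hence the $j$-th summand is at least $\hat\Gamma(v_j)-\hat\Gamma(v_{j-1})$. A minimum of linear functions is superadditive, so $\hat\Gamma(v_J)-\hat\Gamma(v_0)\ge\hat\Gamma(v_J-v_0)$. ∎

To make a test concave we add a smoothed entropy. Let $\bar p(a):=(1-1/T)p(a)+1/(dT)$ and $\Psi(p):=\mathrm{Ent}(\bar p)$.

**Lemma 7 (Smoothed Entropy).**

(a) $G_u+2\Psi$ is concave on $\Delta\mathcal X$.

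(b) $0\le S_\Psi(p,a)\le\ell$, and $S_\Psi(p,a)$ is $dT$-Lipschitz in $p$.

(c) $S_\Psi(p,a)\le\ln(1/p(a))+2\ell/T$.

(d) $S_\Psi(p,q)\ge\mathrm{Ent}(q)$.

*Proof.* In a direction $v$, the second derivative of $\Psi$ is $-(1-1/T)^2\sum_av(a)^2/\bar p(a)$. By Cauchy–Schwarz this is at most $-\|v\|^2/2$. The second derivative of $G_u$ is at most $\|v\|^2$, which gives (a).

Direct calculation gives $S_\Psi(p,q)=\sum_b\bar q(b)\ln(1/\bar p(b))$. Since $\bar p\ge1/(dT)$, we get (b). We also get
$$S_\Psi(p,a)\le\Big(1-\frac1T\Big)\ln\frac1{(1-1/T)p(a)}+\frac\ell T,$$
which implies (c). Finally, concavity gives $S_\Psi(p,q)\ge\Psi(q)\ge\mathrm{Ent}(q)$. ∎

**Definition 8 (Deposits).** Let $N_0$ be the constant function $\beta:=d^{-2T}$ on $\mathcal X^T$. A *deposit sequence* is a finite list of pairs $(x^k,w_k)$, where $N_k$ arises from $N_{k-1}$ by adding weight $w_k$ at the string $x^k\in\mathcal X^T$. We require
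$$0<w_k\le N_{k-1}(x^k)\qquad\text{and}\qquad N_k(\epsilon)\le4.$$
Deposit $k$ is *bad* iff $\mathrm{Score}_{N_{k-1}}(x^k)<-R_T/2$.

**Lemma 9 (Bad Deposits are Light).** For every $c\ge1$ there is a $T_0$, depending only on $c$ and $d$, such that for $T\ge T_0$ the bad deposits of any deposit sequence have total weight at most $T^{-c}$.

Lemma 6 controls runs of consecutive deposits, but the bad deposits need not be consecutive. We therefore split the deposits into runs within which the bad ones are nearly evenly spread. This is an entropy increment argument in the style of the regularity lemma [Tao06].

*Proof.* Suppose that the bad deposits have total weight $W>T^{-c}$. Let $\mu$ be the distribution on indices $k$ proportional to $w_k$, and let $\rho$ be $\mu$ conditioned on being bad. Then
$$\mathrm{KL}(\rho\,\|\,\mu)\le D:=\ln(4T^c).$$
We regard $X:=x^k$ as a random variable, and we identify a partition of the indices with the random cell that contains $k$. All entropies and mutual informations are taken under $\rho$. Implied constants depend only on $c$ and $d$.

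*Step 1: choosing partitions.* A *$t$-partition* is a partition of the indices into cells of the form $\{k\in I: x^k_{1:t}=u\}$, where $I$ is an interval of integers and $u\in\mathcal X^t$. Let $\lambda:=T^{-2/3}$. For $0\le t\le T$, choose a $t$-partition $\Pi_t$ that maximizes
$$\mathrm{KL}_\Pi(\rho\,\|\,\mu)-\lambda\,\mathrm{Ent}(\Pi\mid X_{1:t}),$$
where $\mathrm{KL}_\Pi$ is the divergence between the distributions induced on the cells. Call the maximum $\Phi_t$. The partition by $X_{1:t}$ alone shows $\Phi_t\ge0$, and data processing shows $\Phi_t\le D$. So the increments $\delta_t:=\Phi_{t+1}-\Phi_t$ sum to at most $D$.

Refining $\Pi_t$ by $X_{t+1}$ gives a $(t+1)$-partition. Its divergence is no smaller than that of $\Pi_t$, and its entropy term is $\mathrm{Ent}(\Pi_t\mid X_{1:t+1})$. Therefore
$$\lambda\,\mathrm I(\Pi_t;X_{t+1}\mid X_{1:t})\le\delta_t. \tag{4}$$

Next let $J_t(k):=\lfloor\log_{1+T^{-3}}N_{k-1}(x^k_{1:t})\rfloor$. It takes at most $J=O(T^4)$ values, and it is nondecreasing among deposits with the same prefix of length $t$. Hence refining $\Pi_t$ by both $J_t$ and $X_{t+1}$ gives another $(t+1)$-partition $\Pi'_t$, and
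$$\mathrm{Ent}(\Pi_t'\mid X_{1:t+1})\le\mathrm{Ent}(\Pi_t\mid X_{1:t})+\ln J.$$
Define $\rho_t:=\sum_{C\in\Pi_t}\rho(C)\,\mu(\cdot\mid C)$. The chain rule gives
$$\mathrm{KL}_{\Pi'_t}(\rho\,\|\,\mu)=\mathrm{KL}_{\Pi_t}(\rho\,\|\,\mu)+\mathrm{KL}_{\Pi'_t}(\rho\,\|\,\rho_t).$$
By the maximality of $\Phi_{t+1}$,
$$\mathrm{KL}_{\Pi'_t}(\rho\,\|\,\rho_t)\le\delta_t+\lambda\ln J. \tag{5}$$

*Step 2: following the leader within a cell.* Fix $t<T$. For a deposit $k$ in a cell $C\in\Pi_t$ with prefix $u$, let $p^t:=N_{k-1}(\cdot\mid u)$. Let $q^t$ be the distribution of $X_{t+1}$ under $\mu(\cdot\mid C)$, and put
$$f_t(k):=S_{G_u+2\Psi}(p^t,X_{t+1})-2S_\Psi(q^t,X_{t+1}).$$
The deposits in $C$ are consecutive among those that change the vector $(N(ua))_{a\in\mathcal X}$. By Lemmas 6 and 7(a), the first term of $f_t$ has mean at least $G_u(q^t)+2\Psi(q^t)$ under $\mu(\cdot\mid C)$. The subtracted term has mean $2\Psi(q^t)$. Since $G_u\ge0$, it follows that $\mathbb E_{\rho_t}f_t\ge0$.

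We have $|f_t|=O(\ell)$. Within a cell of $\Pi'_t$, the forecasts $p^t$ differ by at most $2T^{-3}$ by (1). So $f_t$ varies there by $O(T^{-2})$ by Lemma 7(b). Pinsker's inequality and (5) now give
$$\mathbb E_\rho f_t\ge-O(\ell)\sqrt{\delta_t+\lambda\ln J}-O(T^{-2}).$$
Summing and applying Cauchy–Schwarz,
$$\sum_{t=0}^{T-1}\mathbb E_\rho f_t\ge-O(\ell)\sqrt{TD+\lambda T^2\ln J}-O(1)=-O(T^{2/3}\ell^{3/2}). \tag{6}$$

*Step 3: removing the entropy terms.* Lemma 7(d) and (4) give
$$\sum_t\mathbb E_\rho S_\Psi(q^t,X_{t+1})\ge\sum_t\mathrm{Ent}(X_{t+1}\mid\Pi_t)\ge\mathrm{Ent}(X)-D/\lambda. \tag{7}$$
For the other entropy term, let $\vartheta_k:=\rho(\{j\le k\}\mid X=x^k)$. Definition 8 implies that every bad deposit $k$ satisfies
$$\prod_tp^t(x^k_{t+1})=\frac{N_{k-1}(x^k)}{N_{k-1}(\epsilon)}\ge\frac{N_k(x^k)}8\ge\frac W8\,\rho(X=x^k)\,\vartheta_k.$$
Given $X$, the mean of $\ln(1/\vartheta_k)$ is a right-endpoint Riemann sum for the decreasing function $\ln(1/\vartheta)$ on $[0,1]$. It is therefore at most $1$. With Lemma 7(c),
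$$\sum_t\mathbb E_\rho S_\Psi(p^t,X_{t+1})\le\mathrm{Ent}(X)+\ln(8/W)+1+2\ell. \tag{8}$$

Combining (6), (7), and (8) yields
$$\mathbb E_\rho\,\mathrm{Score}_{N_{k-1}}(x^k)\ge-O(T^{2/3}\ell^{3/2}).$$
For large $T$ this exceeds $-R_T/2$. That is impossible, because $\rho$ is supported on bad deposits. ∎

*Proof of Theorem 4.* Let $c:=\kappa+2$ and $T\ge T_0$. Let $\xi^s_T$ be computable rational approximations that increase to $\xi_T$. Starting from $N_0$, do the following at stage $s=1,2,\dots$

1. Make *ordinary* deposits, each of weight at most $\beta$, until the initial and ordinary weight at each $x$ add up to $\max\{\beta,\xi_T^s(x)\}$.
2. While some $x$ has a current score that, computed to within $1$, is below $-R_T/2-1$, make a *repair*: a deposit that doubles the weight at $x$.

Every repair is bad. We claim that the total weight of the repairs never exceeds $T^{-c}$. The initial and ordinary weight is at most $3/2$. If the claim holds before a deposit, then the total weight is at most $2$ before it and at most $4$ after it. So the deposits still form a deposit sequence, and Lemma 9 gives the claim again.

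Each repair weighs at least $\beta$, so every stage ends. When it does, all scores are at least $-R_T/2-2$.

Let $\zeta_T(x)$ be the total weight of repairs ever made at $x$, and let $\zeta_T:=0$ for $T<T_0$. Then $(T^c\zeta_T)_T$ is an enumerable family. By Definition 1, $\zeta_T\le\xi_T/T$ for large $T$. Also $\xi_T\ge\beta$ for large $T$, by comparison with the uniform distributions.

For such $T$ the weights converge to $\xi_T+\zeta_T$. By continuity, all scores of $\xi_T+\zeta_T$ are at least $-R_T/2-2$. Its forecasts differ from those of $\xi_T$ by at most $2/T$, by (1). Hence $\mathrm{Score}_{\xi_T}(x)\ge-R_T/2-6\ge-R_T$. ∎

## 3 Unknown Multi-Agent Environments

### 3.1 Setup

There are $n$ agents with finite action sets $\mathcal A_i$. In each time step they simultaneously choose a joint action $a\in\mathcal A:=\prod_i\mathcal A_i$. The environment then draws a percept $e$ from a finite set $\mathcal E$ with probability $\sigma(e\mid ha)$, where $h$ is the history so far. The percept determines a rational reward $r_i(e)\in[0,1]$ for each agent. Actions and percepts are public, and $h_t$ denotes the history before step $t$.

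The environment $\sigma$ is computable and unknown to the agents. We consider two kinds.

- It is *constant-sum* iff $n=2$ and $r_1+r_2=1$.
- It is *turn-based* iff at each history there is one agent such that the other agents' actions at that history affect $\sigma$ neither then nor later. The number of agents and their rewards are arbitrary.

Fix a *planning horizon* $H$, a rational discount factor $\gamma\in(0,1]$, and a rational temperature $\tau>0$. The agents divide time into *episodes* of $H$ steps and plan to the end of the current one. The environment does not reset between episodes. The *level* $k(h)\in\{1,\dots,H\}$ is the number of steps left in the episode. In all recursions below, the term belonging to $hae$ is $0$ when $k(h)=1$. The lifetime $T$ is a multiple of $H$.

We encode a step $ae$ by the two symbols $(a,e_0)(a_0,e)$ of $\mathcal X:=\mathcal A\times\mathcal E$, where $a_0$ and $e_0$ are fixed fillers. Agent $i$ has its own algorithmic prior $\xi^i$. The marginals of the forecasts of $\xi^i_{2T}$ give a belief $p^i(h)\in\Delta\mathcal A$ about the next joint action and a belief $\sigma^i(\cdot\mid ha)\in\Delta\mathcal E$ about the next percept.

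We write $p_{-i}$ for the marginal of $p$ on the other agents' actions. Functions of actions are extended linearly to distributions, and a profile of mixed actions is identified with its product distribution.

**Definition 10 (Solomonoff Agent).** The *Solomonoff agent* with prior $\xi^i$ follows the policy $\pi_i$ given by
$$\begin{aligned}
Q_i(h,a)&:=\sum_e\sigma^i(e\mid ha)\big(r_i(e)+\gamma V_i(hae)\big),\\
\pi_i(h)&:=\mathrm{softmax}_\tau\,Q_i\big(h,\cdot\,,p^i_{-i}(h)\big),\\
V_i(h)&:=Q_i\big(h,\pi_i(h),p^i_{-i}(h)\big).
\end{aligned}$$

This is expectimax with softmax in place of max. By (2), the policy is within $H\tau\ln|\mathcal A_i|$ of optimal for the agent's beliefs over each episode. Some randomization is necessary, because deterministic play is never close to equilibrium in matching pennies. The agent does not use the other agents' rewards or priors.

### 3.2 Informed Agents

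Agents who knew $\sigma$ and each other's policies would instead solve
$$\begin{aligned}
Q^*_i(h,a)&=\sum_e\sigma(e\mid ha)\big(r_i(e)+\gamma V^*_i(hae)\big),\\
\pi^*_i(h)&=\mathrm{softmax}_\tau\,Q^*_i\big(h,\cdot\,,\pi^*_{-i}(h)\big),\\
V^*_i(h)&=Q^*_i\big(h,\pi^*(h)\big).
\end{aligned}$$
A solution is a *logit equilibrium* [MP98]. The identity in the next lemma is the one behind the convergence of smooth fictitious play in zero-sum games [HH05].

**Lemma 11 (Logit Equilibrium).** In a computable constant-sum or turn-based environment there is exactly one logit equilibrium, and it is computable. At every history $h$, which we omit from the notation, every profile $y$ of mixed actions satisfies
$$\sum_i\Big(Q_i^*(y_i,y_{-i})-Q^*_i(\pi_i^*,y_{-i})+\tau\,\mathrm{Ent}(y_i)-\tau\,\mathrm{Ent}(\pi^*_i)\Big)=-\tau\sum_i\mathrm{KL}(y_i\,\|\,\pi_i^*). \tag{9}$$

*Proof.* We use induction on the level, so $Q^*(h,\cdot)$ is already determined and computable. A fixed point $\pi^*(h)$ exists by Brouwer's theorem. We claim that
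$$\sum_i\Big(Q_i^*(y_i,y_{-i})-Q_i^*(\pi_i^*,y_{-i})\Big)=\sum_i\Big(Q_i^*(y_i,\pi^*_{-i})-Q_i^*(\pi_i^*,\pi^*_{-i})\Big).$$
In the constant-sum case $Q_1^*+Q_2^*$ is constant, and both sides equal $Q_1^*(y_1,\pi_2^*)-Q_1^*(\pi_1^*,y_2)$. In the turn-based case every $Q_i^*$ depends only on the action of one agent $j$. The terms with $i\ne j$ vanish, and the terms with $i=j$ agree.

Applying (2) to the right side gives (9). If $y$ is also a fixed point, then the left side of (9) is nonnegative by (2), so $y=\pi^*(h)$. Finally, the unique fixed point of a computable map on a product of simplices is computable, uniformly in the map. ∎

### 3.3 Learning Agents

Let $U_i(h)$ be agent $i$'s true expected discounted reward from $h$ to the end of the episode. Let $W_i(h)$ be the largest such reward that agent $i$ could obtain if it knew $\sigma$ and the others' actual policies. Put
$$\mathrm{gap}(h):=\max_i\big(W_i(h)-U_i(h)\big).$$

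The following is our main result. It says that the agents' policies approach the informed ones, that each agent learns to predict the others, and that no agent could gain much by deviating.

**Theorem 12 (Convergence Without a Grain of Truth).** Let $\sigma$ be a computable constant-sum or turn-based environment. Let $\pi_1,\dots,\pi_n$ be Solomonoff agents with arbitrary algorithmic priors $\xi^1,\dots,\xi^n$. There is an $\alpha>0$ such that each of the quantities
$$Z(h)=\|\pi_i(h)-\pi_i^*(h)\|,\qquad Z(h)=\|p^i(h)-\pi(h)\|,\qquad Z(h)=\big(\mathrm{gap}(h)-H\tau\ln|\mathcal A|\big)^+$$
satisfies
$$\frac1T\sum_{t=1}^T\mathbb E\,Z(h_t)=O(T^{-\alpha}). \tag{10}$$

*Proof.* Consider nonnegative functions $Z$ of the history that may depend on $T$ but are uniformly bounded. Call $Z$ *negligible on level $k$* iff (10) holds for some $\alpha>0$ when the sum is restricted to histories of level $k$. Sums and constant multiples of negligible functions are negligible. So are their square roots, by Jensen's inequality.

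Since $0\le Q_i\le H$, every joint action is taken with probability at least $c_0:=e^{-nH/\tau}/|\mathcal A|$. Therefore
$$\sum_{a,e}\sigma(e\mid h_ta)\,Z(h_tae)\le c_0^{-1}\,\mathbb E\big[Z(h_{t+1})\mid h_t\big]. \tag{11}$$
If $Z$ is negligible on level $k-1$, then the left side is negligible on level $k$.

Each test below is a function of the relevant marginal of the forecast, and is zero at all strings not mentioned. All of them are computable by Lemma 11 and have a constant bound $L_T$. We twice use the identity
$$S_G(p,P)=\|P-y\|_2^2-\|P-p\|_2^2\qquad\text{for }G(p)=\|p-y\|_2^2. \tag{12}$$

*The environment.* At strings encoding $ha$, use the test (12) with $y=\sigma(\cdot\mid ha)$. Here $P=y$, so (3) gives
$$\sum_t\mathbb E\,\|\sigma^i(\cdot\mid h_ta_t)-\sigma(\cdot\mid h_ta_t)\|_2^2=O(R_{2T}).$$
Each action has probability at least $c_0$. Hence $\max_a\|\sigma^i(\cdot\mid ha)-\sigma(\cdot\mid ha)\|$ is negligible on every level.

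We now show by induction on $k$ that $\|\pi_i-\pi_i^*\|$, $\|p^i-\pi\|$, and $|V_i-V_i^*|$ are negligible on level $k$.

*The action values.* By the bound on the environment, the induction hypothesis, and (11), the function $\max_a|Q_i(h,a)-Q_i^*(h,a)|$ is negligible on level $k$. For $k=1$ no hypothesis is needed. Define
$$y_i(h):=\mathrm{softmax}_\tau\,Q_i^*\big(h,\cdot\,,p^i_{-i}(h)\big).$$
Softmax is Lipschitz, so $\|y_i-\pi_i\|$ is negligible on level $k$.

*The policies.* At histories of level $k$, apply to $\xi^i$ the test
$$G^i(p):=\tau\ln\sum_{a_i}e^{Q_i^*(a_i,p_{-i})/\tau}-Q^*_i(\pi_i^*,p_{-i})-\tau\,\mathrm{Ent}(\pi_i^*).$$
It is nonnegative by (2). The next joint action has distribution $\pi(h)$, and
$$S_{G^i}(p^i,\pi)=Q_i^*(y_i,\pi_{-i})-Q_i^*(\pi_i^*,\pi_{-i})+\tau\,\mathrm{Ent}(y_i)-\tau\,\mathrm{Ent}(\pi_i^*).$$
We replace $\pi_{-i}$ by $y_{-i}$, sum over $i$, and use (9):
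$$\sum_iS_{G^i}(p^i,\pi)\le-\tau\sum_i\mathrm{KL}(y_i\,\|\,\pi_i^*)+O\Big(\sum_i\|y_i-\pi_i\|\Big).$$
Now apply (3) to each prior separately. The expectation of the left side, summed over the steps of level $k$, is at least $-O(R_{2T})$. So $\mathrm{KL}(y_i\,\|\,\pi_i^*)$ is negligible on level $k$. By Pinsker's inequality, so are $\|y_i-\pi_i^*\|$ and $\|\pi_i-\pi_i^*\|$.

*The beliefs.* At histories of level $k$, use the test (12) with $y=\pi^*(h)$. Summing over the steps of level $k$, we get from (3) that
$$\sum_t\mathbb E\,\|p^i(h_t)-\pi(h_t)\|_2^2\le\sum_t\mathbb E\,\|\pi^*(h_t)-\pi(h_t)\|_2^2+O(R_{2T}).$$
Hence $\|p^i-\pi\|$ is negligible on level $k$. The value $V_i$ is multilinear in $Q_i$, $\pi_i$, and $p^i_{-i}$, so $|V_i-V_i^*|$ is negligible too. This completes the induction.

*The gap.* The true values obey the recursions
$$\begin{aligned}
U_i(h)&=\sum_{a,e}\pi(a\mid h)\,\sigma(e\mid ha)\big(r_i(e)+\gamma U_i(hae)\big),\\
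W_i(h)&=\max_{a_i}\sum_{a_{-i},e}\pi_{-i}(a_{-i}\mid h)\,\sigma(e\mid ha)\big(r_i(e)+\gamma W_i(hae)\big).
\end{aligned}$$
Replacing $\pi(h)$ by $\pi^*(h)$ changes the right sides negligibly. By (2), $\max_{a_i}Q_i^*(a_i,\pi^*_{-i})\le V_i^*+\tau\ln|\mathcal A|$. A second induction with (11) therefore shows that $|U_i-V_i^*|$ and $(W_i-V_i^*-k\tau\ln|\mathcal A|)^+$ are negligible on level $k$. This gives the last claim. ∎

By (11), the conclusions also hold at histories reached by arbitrary deviations within the current episode, with percepts drawn from $\sigma$. In this sense the equilibrium is approximately subgame perfect within episodes.

The episodes are only a device for planning, and we can evaluate the agents without them. For $\gamma<1$, let the value of a policy be $(1-\gamma)$ times its expected discounted reward over the remaining lifetime. As in [LTF16], the agents play an *$\varepsilon$-Nash equilibrium* at $h$ iff no agent can raise its value at $h$ by $\varepsilon$ or more, given the true environment and the others' actual policies.

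**Corollary 13 (Convergence to Equilibrium).** For every rational $\gamma\in(0,1)$ and every $\varepsilon>0$ there are $H$ and $\tau$, depending only on $\gamma$, $\varepsilon$, and $|\mathcal A|$, such that the following holds. For all algorithmic priors, every computable constant-sum or turn-based environment, and all sufficiently large lifetimes, the expected fraction of time steps at which Solomonoff agents fail to play an $\varepsilon$-Nash equilibrium is less than $\varepsilon$.

*Proof.* A deviation at $h$ gains at most $\mathrm{gap}(h)+\gamma^{k(h)}$. Choose $k_0$ with $\gamma^{k_0}\le\varepsilon/3$, then $H>k_0/\varepsilon$, and then $\tau$ with $H\tau\ln|\mathcal A|\le\varepsilon/3$. The steps of level below $k_0$ form a fixed fraction smaller than $\varepsilon$. At any other step, failure requires the third quantity in Theorem 12 to be at least $\varepsilon/3$. By Markov's inequality, the expected fraction of such steps vanishes. ∎

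For the mixtures of Example 2(c) the policies do not depend on $T$, so the agents can live forever. Summing (10) over $T=2^jH$ shows that the time averages in Theorem 12 then converge to $0$ almost surely.

## 4 General Repeated Games

### 4.1 Setup

We now allow arbitrary payoffs $u_i:\mathcal A\to[0,1]$ in a known repeated game. The agents are myopic and share one algorithmic prior $\xi$ over the alphabet $\mathcal X:=\mathcal A$. Given the forecast $p_t:=\xi_T(\cdot\mid a_{<t})$, the next joint action has distribution $F(p_t)$, where
$$F(p):=\bigotimes_i\mathrm{softmax}_\tau\,u_i(\cdot\,,p_{-i}).$$
The fixed points of $F$ are the logit equilibria of the stage game. In each of them no agent can gain more than $\tau\ln|\mathcal A|$ by deviating.

*Smooth fictitious play* [FL95, BH99] is, in continuous time, the differential equation
$$\dot p=F(p)-p.$$
Its flow $\varphi_s$ is smooth and maps $\Delta\mathcal A$ into itself for $s\ge0$. Its *global attractor* is the compact set
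$$\Lambda:=\bigcap_{s\ge0}\varphi_s(\Delta\mathcal A).$$

### 4.2 Solomonoff Agents and Fictitious Play

**Theorem 14 (Persistent Beliefs).**

(a) For every algorithmic prior,
$$\frac1T\sum_{t=1}^T\mathbb E\,\mathrm{dist}(p_t,\Lambda)\to0.$$

(b) Let the payoffs be rational. For every $z\in\Lambda$ and every $\varepsilon>0$ there is an algorithmic prior with
$$\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\Pr\big(\|p_t-z\|<\varepsilon\big)>0.$$

Say that the agents *converge* iff $\frac1T\sum_t\mathbb E\|F(p_t)-p_t\|\to0$. By compactness, this means that forecasts and play are close to a common logit equilibrium at most time steps. The two parts of Theorem 14 give the two directions of the next statement.

**Corollary 15 (Criterion for Convergence).** In a repeated game with rational payoffs, the agents converge under every algorithmic prior if and only if the global attractor of smooth fictitious play consists of logit equilibria.

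This condition is stronger than the convergence of each trajectory of fictitious play. The set $\Lambda$ is connected, being a nested intersection of compact connected sets. So the condition fails in every game that has finitely many logit equilibria and more than one. It can also fail when the equilibrium is unique.

**Example 16 (Matching Pennies with Three Agents).** In Jordan's game [Jor93], each agent chooses $+1$ or $-1$. Agent 1 earns $1$ for matching agent 2, agent 2 for matching agent 3, and agent 3 for differing from agent 1. Uniform play is the only Nash equilibrium. Under smooth fictitious play the mean actions obey
$$\dot z_1=\tanh\frac{z_2}{2\tau}-z_1,\qquad\dot z_2=\tanh\frac{z_3}{2\tau}-z_2,\qquad\dot z_3=-\tanh\frac{z_1}{2\tau}-z_3.$$
The linearization at the origin has the eigenvalues $-1+e^{\pm i\pi/3}/(2\tau)$ among its three. So the origin is unstable for $\tau<1/4$ (cf. [BH99]).

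If all points of $\Lambda$ had zero means, then all trajectories of this system would approach the origin uniformly, which would make it stable. Hence some $z\in\Lambda$ has a nonzero mean, and $F(z)$ is not uniform. By Theorem 14(b), there is an algorithmic prior under which play stays a fixed distance from equilibrium for a positive fraction of every long lifetime. With two agents, no algorithmic prior has this effect. ◇

### 4.3 Proof of Theorem 14

*Proof of (a).* Fix $\varepsilon>0$. Choose a smooth function $\psi\ge0$ that vanishes near $\Lambda$ and equals $1$ at distance at least $\varepsilon$ from it. The compact sets $\varphi_s(\Delta\mathcal A)$ decrease to $\Lambda$, so $\psi\circ\varphi_{s_0}=0$ on $\Delta\mathcal A$ for some $s_0$. Put
$$G(p):=\int_0^{s_0}e^s\,\psi(\varphi_s(p))\,ds\ge0.$$
Differentiating along the flow and integrating by parts gives
$$\nabla G(p)\cdot(F(p)-p)=\int_0^{s_0}e^s\frac d{ds}\psi(\varphi_s(p))\,ds=-\psi(p)-G(p).$$
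Thus $S_G(p,F(p))=-\psi(p)$.

The function $G$ need not be computable. However, $G$ and $\nabla G$ can be approximated uniformly on $\Delta\mathcal A$ by a rational polynomial that is nonnegative there, together with its gradient. Each such polynomial is a test. So (3) gives $\frac1T\sum_t\mathbb E\,\psi(p_t)\to0$, and (a) follows because $\varepsilon$ was arbitrary. ∎

For (b) we build an increasing family of measures whose growth follows fictitious play at every history. We then stop the growth at a lower semicomputable point. The idea of stopping at the leftmost point that escapes a universal test comes from Hutter and Muchnik [HM07].

*Proof of (b).* Choose a rational $\delta\in(0,\varepsilon/4)$ and a rational point $z'$ with $\|z-z'\|<\delta$. Let $\psi$ be a computable Lipschitz function with values in $[0,1]$ that equals $1$ within distance $2\delta$ of $z'$ and $0$ beyond distance $3\delta$. Fix a rational $\eta>0$ with $4\eta\le1-e^{-\delta/2}$. It suffices to make the expected average of $\psi(p_t)$ at least $\eta-o(1)$. Let $T$ be large and put $b:=T^{-3}$.

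*Step 1: an increasing family of measures.* The flow is computable and $z\in\Lambda$. Hence a search finds a rational $p_0$ with full support such that $q:=\varphi_{\ln(1/b)}(p_0)$ is within distance $\delta$ of $z'$. Define
$$v(\theta):=\begin{cases}\theta\,p_0&\text{if }0\le\theta\le b,\\ \theta\,\varphi_{\ln(\theta/b)}(p_0)&\text{if }b\le\theta\le1.\end{cases}$$
Then $\|v(\theta)\|=\theta$ and $v(1)=q$. For $\theta>b$ we have
$$v'(\theta)=F\big(v(\theta)/\theta\big). \tag{13}$$
In particular, each coordinate $v_a$ is strictly increasing.

For $\theta\in[0,1]$ and strings $u$, define
$$\theta_\epsilon:=\theta,\qquad\theta_{ua}:=v_a(\theta_u)/q(a),\qquad\Xi_\theta(u):=q(u)\,\theta_u,$$
where $q(u):=\prod_tq(u_t)$. Each map $\theta\mapsto\theta_u$ is a computable, increasing, piecewise smooth bijection of $[0,1]$. Since $\|v(\theta_u)\|=\theta_u$, we have $\sum_a\Xi_\theta(ua)=\Xi_\theta(u)$. So $\Xi_\theta$ is a measure of total weight $\theta$. For $\theta>0$, its forecast at $u$ is $v(\theta_u)/\theta_u$.

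For all but finitely many $\theta$, the derivative $D_\theta:=\partial_\theta\Xi_\theta$ exists. By the chain rule, it is the probability distribution on $\mathcal A^T$ whose conditional at $u$ is $v'(\theta_u)$. A change of variables gives, for bounded measurable $g$,
$$\int_0^1D_\theta(u)\,g(\theta_u)\,d\theta=q(u)\int_0^1g(\theta)\,d\theta. \tag{14}$$
Let $P_\theta$ be the distribution of play when the agents use $\Xi_\theta$ as their prior. By (13), $P_\theta$ and $D_\theta$ have the same conditional at every $u$ with $\theta_u>b$.

*Step 2: choosing where to stop.* Let $m_T$ be as in Example 2(a). Call a string $u$ of length less than $T$ *light* for $\theta$ iff
$$\Xi_\theta(u)<b\,\big(2q(u)+m_T(u)\big).$$
If $u$ is not light, then $\theta_u>b$. So $P_\theta$ and $D_\theta$ agree until the first light prefix. They give the same probability $A(\theta)$ to meeting one, and their total variation distance is at most $A(\theta)$. By (14),
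$$\int_0^1A(\theta)\,d\theta\le\sum_{|u|<T}b\,\big(2q(u)+m_T(u)\big)\le3T^{-2}.$$

Let $B(\theta)$ be the $P_\theta$-expectation of $\frac1T\sum_t\psi(\Xi_\theta(\cdot\mid a_{<t}))$. The flow has speed at most $2$, so $\psi(v(\theta)/\theta)=1$ for $\theta\ge e^{-\delta/2}$. Using (14) again,
$$\int_0^1B(\theta)\,d\theta\ge\int_0^1\psi\big(v(\theta)/\theta\big)\,d\theta-3T^{-2}\ge3\eta.$$
Since $B\le1$, we have $B\ge\eta$ on a set of measure at least $2\eta$. On the other hand, $A>1/T$ on a set of measure at most $3/T$. Hence for large $T$ the set
$$\Theta_T:=\{\theta\in[\eta,1]:B(\theta)\ge\eta\text{ and }A(\theta)\le1/T\}$$
is nonempty.

On $[\eta,1]$ the function $B$ is computable. The function $A$ is lower semicomputable there, because $m_T$ is. So we can enumerate, uniformly in $T$, relatively open rational intervals whose union is $[\eta,1]\setminus\Theta_T$. Let $\theta^*:=\min\Theta_T$. A rational $r\in[\eta,1]$ lies below $\theta^*$ iff finitely many of these intervals cover $[\eta,r]$. Thus $\theta^*$ is lower semicomputable uniformly in $T$. By monotonicity, so is $\Xi_{\theta^*}$.

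*Step 3: the prior.* Define
$$\xi_T:=\tfrac12\big(\Xi_{\theta^*}+T^{-5}m_T\big)$$
for large $T$, and $\xi_T:=m_T$ for the finitely many remaining $T$. This is an algorithmic prior with $\kappa=5$.

If $u$ is not light for $\theta^*$, then $T^{-5}m_T(u)\le T^{-2}\,\Xi_{\theta^*}(u)$. By (1), the forecasts of $\xi_T$ and $\Xi_{\theta^*}$ at $u$ differ by at most $2T^{-2}$. The map $F$ is Lipschitz and $A(\theta^*)\le1/T$. So play under the two priors can be coupled to coincide and avoid light prefixes with probability $1-O(1/T)$. It follows that
$$\frac1T\sum_t\mathbb E\,\psi(p_t)\ge B(\theta^*)-O(1/T)\ge\eta-O(1/T).\qquad∎$$

## 5 Discussion

Solomonoff agents do not need a grain of truth to learn each other. In unknown computable constant-sum and turn-based environments they come to predict one another and play an approximate equilibrium, whichever universal machines they use (Theorem 12 and Corollary 13). For myopic agents with a shared prior, fictitious play marks exactly how far such a guarantee extends (Corollary 15). Beyond that boundary, dominance up to polynomial factors and lower semicomputability do not suffice, whereas the reflective priors of [LTF16, WHLT25] still give convergence.

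Our agents differ from AIXI [Hut05] in three ways. They randomize slightly, they plan over bounded episodes, and their prior covers their own actions as well as their percepts. We also assume public histories, and we prove convergence at most time steps rather than at all late ones. We make no claim about the step-by-step normalization of $M$, which differs from the restriction to a lifetime used here.

The prior in Theorem 14(b) is universal only up to a polynomial factor. Replacing $T^{-5}$ by a constant $2^{-j}$ gives a prior that is universal up to a constant factor. The same proof shows that this prior fails for all lifetimes between a fixed threshold and $2^{j/5}$. We do not know whether a prior that is universal up to a constant factor can fail at arbitrarily long lifetimes.

## A List of Notation

| Symbol | Meaning |
|---|---|
| $\mathcal X$, $d$ | the alphabet and its size |
| $T$ | the lifetime |
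| $\xi$, $\kappa$ | an algorithmic prior and its exponent |
| $m_T$ | the universal conditional semidistribution |
| $G_u$, $L_T$, $S_G$ | a test, its bound, and its score |
| $R_T$ | $T^{2/3}\ln^2T$ |
| $\Psi$ | the smoothed entropy |
| $N_k$ | the weights after $k$ deposits |
| $\mathcal A$, $\mathcal E$ | the sets of joint actions and percepts |
| $\sigma$ | the true multi-agent environment |
| $H$, $\gamma$, $\tau$ | the planning horizon, discount factor, and temperature |
| $k(h)$ | the number of steps left in the episode |
| $p^i$, $\sigma^i$ | agent $i$'s beliefs about actions and percepts |
| $\pi_i$, $Q_i$, $V_i$ | agent $i$'s policy and subjective values |
| $\pi^*_i$, $Q^*_i$, $V^*_i$ | their counterparts in the logit equilibrium |
| $U_i$, $W_i$ | agent $i$'s true value and best-response value |
| $F$, $\varphi_s$, $\Lambda$ | the response map, its fictitious play flow, and the global attractor |
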